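\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp and Lower-Order Restricted Isometry Conditions for the SP Algorithm, with an Application to CoSaMP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known guarantees for $s$-sparse recovery by Subspace Pursuit (SP) bound the restricted isometry constant (RIC) of order $3s$; Song, Xia and Liu require $\delta_{3s}<0.4859$. We lower the order, and we find the optimal constant over a range of orders. For $0<t\le 4/3$ and $ts\ge22$, SP recovers every $s$-sparse signal if $\delta_{\lceil ts\rceil}<t/(4+4/\sqrt3-t)$, and no larger constant is valid for all $s$. In particular, the sharp bound on $\delta_s$ is $(9-4\sqrt3)/11\approx0.1883$. We also show that $\delta_{2s}<4/9$ is sufficient, whereas $\delta_{2s}<0.463$ is not, and that $\delta_{\lceil 9s/4\rceil}<1/2$ is sufficient. The last condition is weaker than $\delta_{3s}<0.4859$ in both order and constant. For Compressive Sampling Matching Pursuit (CoSaMP), the bound $0.5101\ldots$ of Zhao and Luo need only be imposed on $\delta_{3s}$ instead of $\delta_{4s}$. All guarantees allow noise and signals that are not exactly sparse.
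\end{abstract}

\section{Introduction}
Compressed sensing (CS) \cite{CT,Don} asks how to reconstruct an $s$-sparse vector $x\in\mathbb{R}^N$ from $y=\Phi x$ when $\Phi$ has fewer rows than columns. Reconstruction methods are usually compared through the conditions they place on the restricted isometry constants (RICs) $\delta_k$ of $\Phi$. For $\ell_1$ minimization the optimal conditions are known. Cai and Zhang obtained $\delta_s<1/3$ \cite{CZ1} and $\delta_{ts}<\sqrt{(t-1)/t}$ for $t\ge4/3$ \cite{CZ2}, and Zhang and Li obtained $\delta_{ts}<t/(4-t)$ for $t<4/3$ \cite{ZL}.

Less is known for the greedy algorithms SP \cite{DM} and CoSaMP \cite{NT}. For SP, the condition $\delta_{3s}<0.205$ of Dai and Milenkovic \cite{DM} was relaxed to $\delta_{3s}<0.325$ by Lee, Bresler and Junge \cite{LBJ}, and to $\delta_{3s}<0.4859$ by Song, Xia and Liu \cite{SXL}. For CoSaMP, the bound on $\delta_{4s}$ went from $0.1$ \cite{NT} to $0.3843$ \cite{Fou}, $0.5$ \cite{SXL} and $0.5101\ldots$ (Zhao and Luo \cite{ZhL}). These are the best published bounds that we know. Conditions of order $2s$ have been derived for other thresholding algorithms \cite{Fou,Xie}, and \cite{SXL} closes by asking for sharp bounds for greedy pursuits.

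In this paper, we answer that question for SP at the orders $ts$ with $0<t\le4/3$. The sharp bound is
\[
\delta_{\lceil ts\rceil}<\frac{t}{4+4/\sqrt3-t}.
\]
At higher orders we prove convergence of SP under $\delta_{2s}<4/9$, which is within $0.02$ of optimal, and under $\delta_{\lceil9s/4\rceil}<1/2$. For CoSaMP we reduce the order in the condition of \cite{ZhL} from $4s$ to $3s$. The main tool is a weighted inequality for $\ip{\Phi u}{\Phi h}$ that applies even when $u$ and $h$ together occupy more coordinates than the order of the RIC.

Section II sets up the notation and states this inequality. Section III contains the results for SP and the examples that limit them. Section IV treats CoSaMP, and Section V lists what remains open. Three lemmas are proved in the Appendix.

\section{Preliminaries}
We write $\nm{\cdot}$ for the Euclidean norm, $\overline T$ for the complement of an index set $T$, and $z_T$ for the vector equal to $z$ on $T$ and to zero elsewhere. Let $S$, with $|S|=s$, index $s$ largest magnitude entries of $x\in\mathbb{R}^N$. As in \cite{SXL}, we use the model
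\begin{equation}\label{model}
y=\Phi x_S+e',
\end{equation}
where $\Phi\in\mathbb{R}^{m\times N}$ and $e'$ is the sum of $\Phi x_{\overline S}$ and the measurement noise.

Both algorithms start from $S^0=\emptyset$, $x^0=0$. The $n$-th iteration of \textbf{SP} is:
\begin{enumerate}
\item Let $\Delta$ index $s$ largest magnitude entries of $\Phi^*(y-\Phi x^{n-1})$.
\item Put $\tilde S^n=S^{n-1}\cup\Delta$.
\item Let $\tilde x^n$ minimize $\nm{y-\Phi z}$ over all $z$ supported in $\tilde S^n$.
\item Let $S^n\subseteq\tilde S^n$ index $s$ largest magnitude entries of $\tilde x^n$.
\item Let $x^n$ minimize $\nm{y-\Phi z}$ over all $z$ supported in $S^n$.
\end{enumerate}
\textbf{CoSaMP} takes $2s$ indices in step 1 and sets $x^n=(\tilde x^n)_{S^n}$ in step 5. Ties may be broken arbitrarily.

\begin{definition}[\cite{CT}]
The RIC $\delta_k$ is the least $\delta\ge0$ such that $(1-\delta)\nm z^2\le\nm{\Phi z}^2\le(1+\delta)\nm z^2$ for all $k$-sparse $z$.
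\end{definition}

In the convergence proofs we fix an integer $k\ge2$, write $x$ for $x_S$, and put
\[
\Psi=\frac{\Phi}{\sqrt{1+\delta_k}},\qquad e=\frac{e'}{\sqrt{1+\delta_k}},\qquad \eps=\nm e\le\nm{e'},\qquad G=\Psi^*\Psi .
\]
Replacing $(\Phi,y)$ by $(\Psi,\Psi x+e)$ does not change the iterates. With $Q(z)=\ip{z}{(I-G)z}$ and $q=2\delta_k/(1+\delta_k)$, we have
\begin{equation}\label{Q}
0\le Q(z)\le q\nm z^2\qquad\text{for all $k$-sparse }z.
\end{equation}
Splitting a $2s$-sparse $z$ into $k$-sparse pieces gives $\nm{\Psi z}\le K\nm z$, where $K=\sqrt{\lceil2s/k\rceil}$. We also fix real numbers $t,H,W,\theta,\rho$ with
\begin{equation}\label{par}
0<t\le \frac ks,\qquad H\ge\frac43,\qquad W=tH,\qquad \theta=qH<1,\qquad \rho=\sqrt{\frac{\theta(3+\theta)}{1+3\theta}}<1 .
\end{equation}

The first lemma extends the upper bound in (\ref{Q}) to all vectors. Writing a vector as an average of sparse vectors is the method of Cai and Zhang \cite{CZ2}. The sampling scheme we use is that of Deville and Till\'e \cite{DT}, and the best bound in (\ref{ksupp}) is $q$ times the squared $k$-support norm of \cite{AFS}.

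\begin{lemma}[Sparse sampling]\label{L1}
Let $\Omega$ be an index set and $p\in(0,1]^\Omega$. There is a random set $\Gamma\subseteq\Omega$ with $\Pr(i\in\Gamma)=p_i$ and $|\Gamma|\le\lceil\sum_ip_i\rceil$ that has the following property. For every $z$ supported in $\Omega$, the vector $\hat z$ with entries $z_i/p_i$ on $\Gamma$ and $0$ elsewhere satisfies $\E\hat z=z$ and $\E Q(\hat z-z)\ge0$. If $\sum_ip_i\le k$, then
\begin{equation}\label{ksupp}
Q(z)\le q\sum_{i\in\Omega}z_i^2/p_i .
\end{equation}
\end{lemma}

\begin{definition}\label{adm}
Consider disjoint index sets (blocks) $I_j$ with weights $v_j\in(0,H]$, each block being labelled \emph{active} or \emph{passive}. The family is \emph{admissible} if $\sum_jv_j|I_j|\le Ws$ and one of the following holds:
\begin{enumerate}
\item[(i)] the active blocks contain at most $k$ indices in total;
\item[(ii)] $k\ge22$, at most three blocks are active, and $\sum_{j\text{ active}}v_j|I_j|\le\frac{10}{11}Ws$.
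\end{enumerate}
\end{definition}

\begin{lemma}[Weighted consequence of the RIP]\label{L2}
Let $u,h$ be supported in the union of an admissible family. Suppose that $u=h$ on the passive blocks, and that on each active block $u$ and $h$ are nonnegative multiples of a common vector. Then
\[
4\ip{u}{Gh}\ge\sum_j\Big(4\ip{u_{I_j}}{h_{I_j}}-\frac{\theta}{v_j}\nm{(u+h)_{I_j}}^2\Big).
\]
\end{lemma}

Lemmas \ref{L1} and \ref{L2} are proved in Appendices A and B. Note that a passive block of weight $1$ contributes $4(1-\theta)\nm{h_{I_j}}^2\ge0$ and can be dropped from the sum. The next lemma joins the two halves of an iteration.

\begin{lemma}\label{L3}
Let $X,Y,Z,D\ge0$, $3/4\le J\le3$ and $JD\le1$. If $X\le\sqrt{\theta J}\,Y+23K\eps$, then
\begin{equation}\label{half}
X\le\sqrt{\frac{3\theta}{1+3\theta}}\sqrt{X^2+Y^2}+23K\eps .
\end{equation}
If also $Z\le\sqrt{\theta D}\,X+4\eps$, then
\begin{equation}\label{full}
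\sqrt{X^2+Z^2}\le\rho\sqrt{X^2+Y^2}+40K\eps .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $X'=\max\{X-23K\eps,0\}$. Then $X'^2\le\theta JY^2\le\theta J(X^2+Y^2-X'^2)$, so $X'^2\le\frac{\theta J}{1+\theta J}(X^2+Y^2)$. This gives (\ref{half}). Next,
\[
\sqrt{X^2+Z^2}\le\sqrt{1+\theta D}\,(X'+23K\eps)+4\eps,\qquad
\frac{\theta J(1+\theta D)}{1+\theta J}\le\frac{\theta J+\theta^2}{1+\theta J}\le\rho^2 .
\]
Since $D\le4/3$ and $23\sqrt{7/3}+4<40$, (\ref{full}) follows.
\end{IEEEproof}

\section{Subspace Pursuit}
We divide an iteration into identification, least squares and pruning, as in \cite{DM,Fou,SXL}, and we measure progress by the missed part $\nm{x_{S\setminus S^n}}$, as in \cite{DM}. The new point is that identification and least squares are both estimated by Lemma \ref{L2}, with weights that depend on the number of missed indices.

\begin{lemma}[Least squares]\label{L4}
Let $|U|\le\frac34Ws$ and $A=S\setminus U$. The least squares solution $z$ on $U$ is unique. Let $h$ be the value that $x-z$ takes when $e$ is replaced by $0$. Then $\nm{x-z-h}\le2\eps$.

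Moreover, let $B,F\subseteq U$ be disjoint and $\omega_B,\omega_F\ge0$. Suppose that the active blocks $A,B,F$ with weights $v_0,1+\omega_B,1+\omega_F$ and the passive block $U\setminus(B\cup F)$ with weight $1$ form an admissible family. Then
\begin{equation}\label{LS}
\omega_B\nm{h_B}^2+\omega_F\nm{h_F}^2\le\frac{\theta}{4v_0}\nm{x_A}^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $a$ supported in $U$, (\ref{ksupp}) with $p_i=\min\{1,k/|U|\}$ gives
\[
Q(a)\le\max\Big\{\frac1H,\frac{|U|}{Ws}\Big\}\nm a^2\le\frac34\nm a^2 .
\]
So $\nm{\Psi a}\ge\nm a/2$, which proves the first two claims.

The vector $h$ is supported in $A\cup U$, with $h_A=x_A$ and $(Gh)_U=0$. Take $u=h_U+2\omega_Bh_B+2\omega_Fh_F$, so that $\ip{u}{Gh}=0$. In Lemma \ref{L2}, block $A$ contributes $-\theta\nm{x_A}^2/v_0$. Block $B$ contributes
\[
\big(4(1+2\omega_B)-4\theta(1+\omega_B)\big)\nm{h_B}^2\ge4\omega_B\nm{h_B}^2,
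\]
and likewise for $F$. This proves (\ref{LS}).
\end{IEEEproof}

For the $n$-th iteration of either algorithm, we use the notation
\begin{equation}\label{sets}
A=S\setminus\tilde S^n,\quad B=S\cap\tilde S^n,\quad F=S^n\setminus S,\quad \alpha=\frac{|A|}{s},\quad\beta=\frac{|B|}{s}=1-\alpha,\quad\tilde h=x-\tilde x^n .
\end{equation}

\begin{lemma}[Pruning]\label{L5}
$\nm{(\tilde x^n)_{B\setminus S^n}}\le\sqrt\beta\,\nm{\tilde h_F}$.
\end{lemma}
\begin{IEEEproof}
Let $d=|B\setminus S^n|$; we may assume $d>0$. Then $|F|=|A|+d$ and $d/|F|\le\beta$. No entry of $\tilde x^n$ on $B\setminus S^n$ exceeds in magnitude an entry on $F$, and $\tilde x^n=-\tilde h$ on $F$.
\end{IEEEproof}

Given weights $v_A,v_C,v_R$, define
\begin{equation}\label{fJ}
\lambda=\frac{v_C(2v_A-1)}{v_A+v_C},\qquad
f=4\lambda-\frac{(1+\lambda)^2}{v_A}-\frac{\lambda^2}{v_C}=\frac{4v_C(v_A-1)-1}{v_A+v_C},\qquad J=\frac1{fv_R}.
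\end{equation}

\begin{lemma}[Identification]\label{L6}
Suppose that the active blocks $A,C,R$ with weights $v_A,v_C,v_R$ and the passive block $T$ with weight $1$ form an admissible family, that $|A|\le s$, and that $0<\lambda\le4f$. Let $h$ be supported in $A\cup R\cup T$ with $(Gh)_T=0$, and let $g=Gh+\Psi^*\tilde e$ with $\nm{\tilde e}\le\eps$. Assume that either $g_A=0$, or $|C|=|A|$ and $|g_i|\le|g_j|$ for all $i\in A$, $j\in C$. Then
\[
\nm{h_A}\le\sqrt{\theta J}\,\nm{h_R}+23K\eps .
\]
\end{lemma}
\begin{IEEEproof}
Put $X=\nm{h_A}$. If $g_A=0$, let $c=0$. Otherwise let $c$ be supported in $C$, with the magnitudes of the entries of $h_A$ and with signs opposite to those of $g$. In both cases $\nm c\le X$ and $\ip{h_A+c}{g}\le0$. Hence $u=\lambda(h_A+c)+h_T$ satisfies
\[
\ip{u}{Gh}=\lambda\ip{h_A+c}{g-\Psi^*\tilde e}\le\sqrt2\,\lambda KX\eps .
\]
On the other hand, Lemma \ref{L2} and $\theta<1$ give $4\ip{u}{Gh}\ge fX^2-\theta\nm{h_R}^2/v_R$. Therefore $X^2\le\theta J\nm{h_R}^2+16\sqrt2\,KX\eps$, and the claim follows because $16\sqrt2<23$.
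\end{IEEEproof}

It remains to choose the weights. We consider three pairs of constants:
\begin{equation}\label{pairs}
(t_0,W)=\Big(\frac43,\;2+\frac2{\sqrt3}\Big),\qquad\Big(2,\;\frac{13}4\Big),\qquad\Big(\frac94,\;\frac{27}8\Big).
\end{equation}
The following lemma is proved by explicit formulas in Appendix C.

\begin{lemma}[Choice of weights]\label{L7}
Let $(t_0,W)$ be as in (\ref{pairs}), $H_0=W/t_0$, $\alpha\in[0,1]$ and $\beta=1-\alpha$. There are $v_A,v_C,v_R,v_0\in(0,H_0]$ and $\omega_B,\omega_F\in(0,H_0-1]$ such that
\begin{gather}
\alpha(v_A+v_C)+\beta v_R\le W-1,\qquad \ell:=\alpha v_0+\beta\omega_B+\omega_F\le W-2,\label{w1}\\
\ell+1+\beta\le\tfrac{10}{11}W,\label{w2}\\
0<\lambda\le4f,\qquad\tfrac34\le J\le3,\qquad JD\le1,\quad\text{where } D=\frac1{4v_0}\Big(\frac1{\omega_B}+\frac\beta{\omega_F}\Big).\label{w3}
\end{gather}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{T1}
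Let $(t_0,W)$ be one of the pairs (\ref{pairs}), let $0<t\le t_0$, and let $k$ be an integer with $k\ge ts$ and $k\ge\min\{2s,22\}$. If
\begin{equation}\label{cond}
\delta_k<\frac{t}{2W-t},
\end{equation}
then in the model (\ref{model}) the iterates of SP satisfy
\begin{equation}\label{concl}
\nm{x_S-x^n}\le\rho^n\nm{x_S}+\tau\nm{e'},
\end{equation}
where
\[
\theta=\frac{2W\delta_k}{t(1+\delta_k)}<1,\qquad\rho=\sqrt{\frac{\theta(3+\theta)}{1+3\theta}}<1,\qquad(1-\rho)\tau=50\sqrt{\lceil2s/k\rceil}.
\]
In particular, each of the following conditions is sufficient:
\[
\delta_{\lceil ts\rceil}<\frac{t}{4+4/\sqrt3-t}\quad\Big(\frac{22}s\le t\le\frac43\Big),\qquad\quad
\delta_{2s}<\frac49,\qquad\quad\delta_{\lceil9s/4\rceil}<\frac12 .
\]
\end{theorem}
\begin{IEEEproof}
Put $H=W/t\ge H_0\ge3/2$. Condition (\ref{cond}) is equivalent to $\theta=qH<1$, so (\ref{par}) holds. Also $2s\le\frac34Ws$, so Lemma \ref{L4} applies to all supports used by SP.

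Fix $n\ge1$, use the notation (\ref{sets}), and take the weights of Lemma \ref{L7} for this $\alpha$. Let $T=S^{n-1}$, $R=B\setminus T$, and
\[
E_n=\nm{x_{S\setminus S^n}},\qquad X=\nm{x_A},\qquad Y=\nm{x_R},\qquad Z=\nm{x_{B\setminus S^n}} .
\]
Then $E_{n-1}^2=X^2+Y^2$ and $E_n^2=X^2+Z^2$. In each family below, the active blocks contain at most $2s$ indices. Thus alternative (i) of Definition \ref{adm} holds if $k\ge2s$. Otherwise $k\ge22$, and we check alternative (ii).

\emph{Steps 1 and 2.} Let $h$ be the noiseless least squares error on $T$, with $h=x$ if $n=1$. It is supported in $A\cup R\cup T$, equals $x$ on $A\cup R$, and satisfies $(Gh)_T=0$. The vector examined in step 1 is $g=Gh+\Psi^*\tilde e$, where $\tilde e$ is the component of $e$ orthogonal to the columns indexed by $T$. In particular $g_T=0$.

If $\Delta$ meets $T$, then $g$ vanishes outside $\Delta$, so $g_A=0$, and we take $C=\emptyset$. Otherwise $\Delta\setminus S$ is disjoint from $S\cup T$ and has at least $s-|B|=|A|$ elements, and we take $|A|$ of them as $C$. By (\ref{w1}), the active blocks $A,C,R$ have total weight at most $(W-1)s\le\frac{10}{11}Ws$, and $T$ adds at most $s$. So the family is admissible, and Lemma \ref{L6} gives
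\begin{equation}\label{s1}
X\le\sqrt{\theta J}\,Y+23K\eps .
\end{equation}

\emph{Steps 3 and 4.} Apply Lemma \ref{L4} with $U=\tilde S^n$, and let $h$ now be the noiseless error on $U$. The total weight is at most $(2+\ell)s$ and the active weight is at most $(\ell+1+\beta)s$. So the family is admissible by (\ref{w1}) and (\ref{w2}). Lemma \ref{L5}, the Cauchy--Schwarz inequality and (\ref{LS}) give
\begin{equation}\label{s2}
Z\le\nm{\tilde h_B}+\sqrt\beta\,\nm{\tilde h_F}\le\nm{h_B}+\sqrt\beta\,\nm{h_F}+4\eps\le\sqrt{\theta D}\,X+4\eps .
\end{equation}
By (\ref{s1}), (\ref{s2}) and (\ref{full}), $E_n\le\rho E_{n-1}+40K\eps$. In the first iteration nothing is pruned, so $E_1=X$, and (\ref{half}) applies with $X^2+Y^2=\nm x^2$. Hence
\begin{equation}\label{s3}
E_n\le\rho^{n-1}\sqrt{\frac{3\theta}{1+3\theta}}\,\nm x+\frac{40K\eps}{1-\rho}.
\end{equation}

\emph{Step 5.} Apply Lemma \ref{L4} with $U=F=S^n$ and $B=\emptyset$. For the three pairs (\ref{pairs}), take respectively $(v_0,\omega_F)=(1,\frac34)$, $(\frac65,\frac58)$ and $(\frac32,\frac12)$. In each case $\max\{v_0,1+\omega_F\}\le H_0$, $1+v_0+\omega_F\le\frac{10}{11}W$ and $4v_0\omega_F=3$. Therefore
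\[
\nm{x-x^n}\le\sqrt{1+\theta/3}\;E_n+2\eps .
\]
Together with (\ref{s3}) this gives (\ref{concl}), because $(1+\theta/3)\frac{3\theta}{1+3\theta}=\rho^2$ and $40\sqrt{4/3}+2<50$.
\end{IEEEproof}

If $x$ is $s$-sparse and there is no noise, then $S^n$ contains the support of $x$ as soon as $\rho^n\nm x$ is below the smallest nonzero magnitude in $x$, and then $x^n=x$.

The next theorem shows that the first of the three conditions in Theorem \ref{T1} is sharp and that the second is nearly so. Matrices with a one-dimensional kernel were used for the same purpose for $\ell_1$ minimization in \cite{DG,CZ1,CZ2}.

\begin{theorem}\label{T2}
Suppose that $0<t\le3$ and $\delta>t/(4+4/\sqrt3-t)$, or that $t=2$ and $\delta=0.463$. For every sufficiently large $s$ there are a matrix $\Phi\in\mathbb{R}^{(N-1)\times N}$ with $\delta_{\lceil ts\rceil}<\delta$ and an $s$-sparse $x$ such that SP, run on $y=\Phi x$ with any rule for ties, produces $x^1=x^2=\cdots\ne x$.
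\end{theorem}
\begin{IEEEproof}
Take constants $\alpha\in(0,1)$, $\beta=1-\alpha$, $b\in[1,2]$, $r>0$ and $w>\alpha$. Put
\[
V=1+w+\alpha+\beta b^2,\qquad\sigma=\frac{\alpha+\beta br}{V-1},
\]
and assume that
\begin{equation}\label{ex}
V>3,\qquad\frac12<\sigma<1,\qquad r-b\sigma>\frac12,\qquad\Big|r-\frac{b\alpha}{w}\Big|<\frac\alpha w .
\end{equation}

\emph{Construction.} Take disjoint index sets $A,B,C,T,P$, and define vectors $\nu$ and $x'$ on their union by the following table.
\[
\begin{array}{c|ccccc}
 &A&B&C&T&P\\\hline
\text{size}&\lfloor\alpha s\rfloor&s-1-|A|&|A|+1&s-1&\lfloor4(w-\alpha)s\rfloor\\
\nu_i&1&b&1&1+1/s&1/2\\
x'_i&1&r&0&0&0
\end{array}
\]
Then $\nm\nu^2/s\to V$ as $s\to\infty$. Let $\Psi_0$ have orthonormal rows and kernel spanned by $\nu$, so that $G_0=\Psi_0^*\Psi_0=I-\nu\nu^*/\nm\nu^2$. Add one index $0$ and put
\[
\Phi_0=\begin{pmatrix}1&0\\ \eta\Psi_0\mathbf{1}_T&\Psi_0\end{pmatrix},\qquad x=\begin{pmatrix}L\\x'\end{pmatrix}.
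\]
We choose first $s$ large, then $\eta\in(0,1)$ small, then $L$ large. The matrix $\Phi$ will be a multiple of $\Phi_0$, so we may run SP with $\Phi_0$.

\emph{First iteration.} As $L\to\infty$, the vector $\Phi_0^*\Phi_0x/L$ tends to a vector whose entry at $0$ is at least $1$ and whose remaining part is $\eta G_0\mathbf{1}_T$. For large $s$, the entries of $G_0\mathbf{1}_T$ on $T$ are close to $1-1/V>2/3$, and its other entries have magnitude at most $b/V+o(1)<2/3$. Hence $S^1=\{0\}\cup T$.

\emph{Later iterations.} Let $T\subseteq U\subseteq T\cup B\cup C$. The least squares solution on $\{0\}\cup U$ is $(L,z)$, where
\[
z=(x'-\sigma_U\nu)_U,\qquad G_0(x'-z)=(x'-\sigma_U\nu)_{\overline U},\qquad\sigma_U=\frac{\ip{\nu_{\overline U}}{x'}}{\nm{\nu_{\overline U}}^2}.
\]
Indeed, $x'-z=\sigma_U\nu+(x'-\sigma_U\nu)_{\overline U}$ and the last term is orthogonal to $\nu$, so the normal equations hold on $U$ and at $0$. The solution is unique because $\nu$ is not supported in $U$.

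Suppose $S^{n-1}=\{0\}\cup T$. Since $\sigma_T\to\sigma$, the magnitudes examined in step 1 tend to $1-\sigma$, $r-b\sigma$, $\sigma$ and $\sigma/2$ on $A,B,C,P$ respectively, and they vanish on $S^{n-1}$. By (\ref{ex}), exactly those on $B\cup C$ exceed $1/2$. As $|B\cup C|=s$, we get $\Delta=B\cup C$.

For $U=T\cup B\cup C$ we have $\sigma_U\to\alpha/w$. The entries of $\tilde x^n$ have magnitudes $L$, $(1+1/s)\sigma_U$, $\sigma_U$ and $|r-b\sigma_U|$ on $\{0\},T,C,B$ respectively. By (\ref{ex}), $S^n=\{0\}\cup T$ again. Thus SP never leaves this support, which misses $A\cup B$.

\emph{The RIC.} Let $k=\lceil ts\rceil$, and let $q_0\nm\nu^2$ be the sum of the $k$ largest $\nu_i^2$. For $\eta=0$ and $k$-sparse $z$ we have $(1-q_0)\nm z^2\le\nm{\Phi_0z}^2\le\nm z^2$. So $\Phi=\sqrt{2/(2-q_0)}\,\Phi_0$ has
\begin{equation}\label{exric}
\delta_k\le\frac{q_0}{2-q_0}\le\frac{t'}{2V-t'}+o(1),\qquad t'=t+\beta(b^2-1).
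\end{equation}
By continuity, any strict upper bound on $\delta_k$ persists for small $\eta>0$.

\emph{Choice of constants.} Take $b=1$, $\alpha=(1+1/\sqrt3)/2$ and $r=(1+\sqrt3)/2$. At $w=2/\sqrt3$ we have $\sigma=1/2$ and $r=2\alpha/w$, so (\ref{ex}) holds for all slightly smaller $w$. Here $V=2+w$ and $t'=t$, and (\ref{exric}) proves the first claim.

For the second claim take $b=5/4$, $\alpha=5/6$, $r=1.542$ and $w=1.215$. Then $V=3.30875$, $\sigma=0.50009\ldots$ and $(1+b)\alpha/w=1.5432\ldots$, so (\ref{ex}) holds. With $t=2$ we get $t'=2.09375$ and $t'/(2V-t')=0.4628\ldots$
\end{IEEEproof}

We now compare these results with \cite{SXL}. Since $\lceil9s/4\rceil\le3s$, every matrix with $\delta_{3s}<0.4859$ is covered by Theorem \ref{T1}. A condition of order $3s$ also yields conditions of lower order through $\delta_{3s}\le(6s/k-1)\delta_k$, valid for $2\le k\le3s$. This inequality is of the type proved in \cite{CZ1}; it follows by applying the proof of (\ref{ksupp}) to $\delta_kI\pm(\Phi^*\Phi-I)$. The resulting bounds on $\delta_k$ are approximately as follows.
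\[
\begin{array}{l|cccc}
\text{order }k&s&4s/3&2s&9s/4\\\hline
\text{sufficient, deduced from }\delta_{3s}<0.4859&0.097&0.139&0.243&0.292\\
\text{sufficient, Theorem \ref{T1}}&0.188&0.268&0.444&0.500\\
\text{upper limit, Theorem \ref{T2}}&0.188&0.268&0.463&0.554
\end{array}
\]

\begin{remark}
The condition $\delta_{2s}<4/9$ cannot be reached by enlarging the bound on $\delta_{3s}$ to any value below $6/7$. Let $N=\lfloor13s/4\rfloor+1$, and let $\Phi^*\Phi$ be a multiple of $I-\mathbf{1}\mathbf{1}^*/N$. A suitable multiple has $\delta_{2s}=s/(N-s)<4/9$, while every multiple has $\delta_{3s}\ge3s/(2N-3s)$, which tends to $6/7$.
\end{remark}

\begin{remark}
We have not optimized $\rho$ and $\tau$, and for small $\delta_{3s}$ those of \cite{SXL} are better. Also, a condition of lower order need not by itself require fewer Gaussian measurements \cite{BT}.
\end{remark}

\section{Compressive Sampling Matching Pursuit}
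Zhao and Luo \cite{ZhL} proved that CoSaMP converges when
\[
\delta_{4s}<\delta_*:=\Big(\frac{2}{3+\sqrt{13+4\sqrt5}}\Big)^{1/2}=0.5101\ldots
\]
The lemmas above show that the same constant suffices at order $3s$. The golden ratio $\varphi=(1+\sqrt5)/2$ enters through the pruning step, as it does in \cite{SL,ZhL}.

\begin{theorem}\label{T3}
If $\delta_{3s}<\delta_*$, then in the model (\ref{model}) the iterates of CoSaMP satisfy (\ref{concl}), with $\rho$ as in (\ref{par}) and
\[
\theta=\frac{\delta_{3s}(1+\delta_*)}{\delta_*(1+\delta_{3s})}<1,\qquad(1-\rho)\tau=50 .
\]
\end{theorem}
\begin{IEEEproof}
Take $k=3s$, $t=3$, $H=(1+\delta_*)/(2\delta_*)=1.480\ldots$ and $W=3H$. Then (\ref{par}) holds, $K=1$ and $3s\le\frac34Ws$. The number $\gamma=4H(H-1)=\delta_*^{-2}-1$ satisfies $\gamma(\gamma-1)=3+\sqrt5=2\varphi^2$. We use the notation (\ref{sets}) and put $X=\nm{x_A}$. Both families below satisfy alternative (i) of Definition \ref{adm}.

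Let $h=x-x^{n-1}$, $R=(S\cup S^{n-1})\setminus A$ and $Y=\nm{h_R}$, so that $\nm h^2=X^2+Y^2$. Since $\Delta\cap A=\emptyset$ and $|R|\le2s-|A|$, there is $C\subseteq\Delta\setminus(A\cup R)$ with $|C|=|A|$. The blocks $A,C,R$ contain at most $3s$ indices, so Lemma \ref{L6} applies with $T=\emptyset$ and $v_A=v_C=v_R=H$. Here $f=(\gamma-1)/(2H)$ and $\lambda=H-\frac12\le4f$. We obtain
\[
X\le\sqrt{\theta J}\,Y+23\eps,\qquad J=\frac2{\gamma-1}=1.08\ldots
\]

Let $Z=\nm{(x-x^n)_{B\cup F}}$, so that $\nm{x-x^n}^2=X^2+Z^2$. We have $(x-x^n)_B=\tilde h_B+(\tilde x^n)_{B\setminus S^n}$ and $(x-x^n)_F=\tilde h_F$. By Lemma \ref{L5},
\[
Z^2\le\big(\nm{\tilde h_B}+\sqrt\beta\,\nm{\tilde h_F}\big)^2+\nm{\tilde h_F}^2\le\Lambda\nm{\tilde h_{B\cup F}}^2,
\]
where $\Lambda\in[1,\varphi^2]$ is the larger root of $\Lambda+1/\Lambda=2+\beta$.

Apply Lemma \ref{L4} with $U=\tilde S^n$, $\omega_B=\omega_F=H-1$ and $v_0=H\Lambda/\varphi^2$. The total weight is at most $Ws$ provided that $\alpha v_0\le(1+\alpha)(H-1)$. To check this, note that $1/\Lambda\ge1-\Lambda/4$ gives $\Lambda\le\frac43(2-\alpha)$. Hence $\alpha\Lambda\le\frac45(1+\alpha)$, because $5\alpha^2-7\alpha+3>0$. Finally $\frac45H/\varphi^2<0.46<H-1$. Lemma \ref{L4} therefore yields
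\[
Z\le\sqrt{\theta D}\,X+4\eps,\qquad D=\frac{\Lambda}{4v_0(H-1)}=\frac{\varphi^2}{\gamma}.
\]
Since $JD=1$, (\ref{full}) gives $\nm{x-x^n}\le\rho\nm{x-x^{n-1}}+40\eps$, and the theorem follows by induction.
\end{IEEEproof}

\section{Conclusion}
For $0<t\le4/3$, the sharp RIC bound of order $ts$ for SP is $t/(4+4/\sqrt3-t)$. It differs from the sharp bound $t/(4-t)$ for $\ell_1$ minimization only by the term $4/\sqrt3$. Sharpness refers to constants that are valid for all large $s$; for an individual $s$ the threshold may be higher. SP also converges under $\delta_{2s}<4/9$ or $\delta_{\lceil9s/4\rceil}<1/2$, and CoSaMP converges under $\delta_{3s}<0.5101\ldots$

We have not determined the sharp bound for SP when $t>4/3$. At $t=2$ it lies between $4/9$ and $0.463$. The formula above would give $2\sqrt3-3=0.4641\ldots$ there, so it ceases to hold somewhere between $t=4/3$ and $t=2$.

\appendix

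\subsection{Proof of Lemma \ref{L1}}
We move a point $\xi\in[0,1]^\Omega$ at random, starting from $\xi=p$. If two coordinates $\xi_i,\xi_j$ lie in $(0,1)$, consider the segment in the cube along which only these two vary and their sum is fixed. Move to one of its two endpoints, with probabilities that make the mean equal to $\xi$. This preserves $\sum_i\xi_i$ and makes at least one more coordinate an integer. If exactly one coordinate $\xi_i$ lies in $(0,1)$, replace it by $1$ with probability $\xi_i$ and by $0$ otherwise.

After at most $|\Omega|$ moves, $\xi$ is the indicator of a set $\Gamma$ with $|\Gamma|\le\lceil\sum_ip_i\rceil$. The process is a martingale, so $\Pr(i\in\Gamma)=p_i$ and $\E\hat z=z$. Moreover, $\hat z-z$ is a sum of $2$-sparse martingale differences $d_l$. By (\ref{Q}) and $k\ge2$,
\[
\E Q(\hat z-z)=\sum_l\E Q(d_l)\ge0 .
\]
If $\sum_ip_i\le k$, then $\hat z$ is $k$-sparse, and
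\[
Q(z)=\E Q(\hat z)-\E Q(\hat z-z)\le q\,\E\nm{\hat z}^2=q\sum_iz_i^2/p_i .
\]

\subsection{Proof of Lemma \ref{L2}}
Discard the empty blocks. Let $n_j=\lceil v_j|I_j|/H\rceil$ for active blocks and $n_j=|I_j|$ for passive blocks. Put $p_j=n_j/|I_j|\in[v_j/H,1]$. We claim that
\begin{equation}\label{round}
\sum_{j\text{ active}}n_j\le k .
\end{equation}
Under (i) this follows from $n_j\le|I_j|$. Under (ii) the sum is an integer less than $\frac{10}{11}ts+3\le\frac{10}{11}k+3\le k+1$.

Apply Lemma \ref{L1} independently on each block, with the constant probability $p_j$. This gives sets $\Gamma_j\subseteq I_j$ with $|\Gamma_j|\le n_j$. Use the same sets to form $\hat u$ and $\hat h$. Write $u_{I_j}=a_jz_j$ and $h_{I_j}=b_jz_j$, with a vector $z_j$ and $a_j,b_j\ge0$. By independence,
\begin{equation}\label{B1}
\E\ip{\hat u}{(I-G)\hat h}=\ip{u}{(I-G)h}+\sum_ja_jb_j\,\E Q(\hat z_j-z_j)\ge\ip{u}{(I-G)h}.
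\end{equation}

The vector $\hat u-\hat h$ vanishes on the passive blocks, so it is $k$-sparse by (\ref{round}), and $Q(\hat u-\hat h)\ge0$. Now assign the number $v_j/(Hp_j)\le1$ to each index of $\Gamma_j$. These numbers sum to at most $\sum_jv_j|I_j|/H\le ts\le k$. So (\ref{ksupp}) gives, for every outcome of the sampling,
\[
4\ip{\hat u}{(I-G)\hat h}=Q(\hat u+\hat h)-Q(\hat u-\hat h)\le\theta\sum_j\frac{p_j}{v_j}\nm{(\hat u+\hat h)_{I_j}}^2 .
\]
The right side has expectation $\theta\sum_j\nm{(u+h)_{I_j}}^2/v_j$. Combining this with (\ref{B1}) proves the lemma.

\subsection{Proof of Lemma \ref{L7}}
We verify (\ref{w1}) and (\ref{w3}) for each pair, and (\ref{w2}) at the end.

\medskip
\emph{1) The pair $(4/3,\,2+2/\sqrt3)$.} Put $w=2/\sqrt3$ and $r=(1+\sqrt3)/2$, so that $W=2+w$ and $H_0=1+r=2.366\ldots$ Let $\zeta=\sqrt3(\alpha-\beta)-1$, which ranges over $[-\sqrt3-1,\sqrt3-1]$. Then
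\[
2\sqrt3\,\alpha=\sqrt3+1+\zeta,\qquad2\sqrt3\,\beta=\sqrt3-1-\zeta,\qquad12\alpha\beta=2-2\zeta-\zeta^2 .
\]

For any $f>0$, the choice $v_A=(f+3)/2$, $v_C=(f+1)/2$ reproduces this $f$ in (\ref{fJ}), with $\lambda=(f+1)/2$. The first inequality in (\ref{w1}) then reads
\[
\alpha f+\beta v_R\le\mu,\qquad\mu:=w-(\alpha-\beta)=(1-\zeta)/\sqrt3 .
\]
It is satisfied by the following choices.
\[
\begin{array}{c|ccc}
 &f&v_R&J\\\hline
\zeta\le-1&w&w&3/4\\
-1\le\zeta\le1/2&\mu/(2\alpha)&\mu/(2\beta)&(2-2\zeta-\zeta^2)/(1-\zeta)^2\\
\zeta\ge1/2&w-1&w+1&3
\end{array}
\]
In the middle row, $f=\frac{w+1}{2\alpha}-1$, $v_R=1+\frac{w-1}{2\beta}$ and $J=3-(2-\frac1{1-\zeta})^2$. Each moves monotonically from its value in the first row to its value in the last. Hence $3/4\le J\le3$ and $v_A,v_C,v_R\le w+1<H_0$. Also $f\ge w-1>1/7$, so $\lambda\le4f$.

Next take $\omega_F=w/4$. The second inequality in (\ref{w1}) becomes $\alpha v_0+\beta\omega_B\le3w/4$, and it is satisfied by the following choices.
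\[
\begin{array}{c|ccc}
 &v_0&\omega_B&D\\\hline
\zeta\le-1&w&w/2&3(1+2\beta)/8\\
-1\le\zeta\le0&w/(2\alpha)&w/(4\beta)&(2-2\zeta-\zeta^2)/4\\
\zeta\ge0&(3w/4-\beta r)/\alpha&r&\text{at most }(2-2\zeta+\zeta^2)/4
\end{array}
\]
Since $\beta r=w/4$ at $\zeta=0$, all rows have $0<v_0\le w$ and $\omega_B\le r$. The bound in the last row follows from
\[
D=\frac{\alpha(1/r+4\beta/w)}{3w-4\beta r}
=\frac{(\sqrt3+1+\zeta)(2\sqrt3-2-\zeta)}{8+2(1+\sqrt3)\zeta}
=\frac{1-\zeta}2+\frac{\sqrt3\,\zeta^2}{8+2(1+\sqrt3)\zeta}.
\]

For $\zeta\le-1$ we get $JD\le\frac34\cdot\frac98<1$. For $-1\le\zeta\le1/2$,
\[
JD\le\frac{(2-2\zeta-\zeta^2)(2-2\zeta+\zeta^2)}{(2-2\zeta)^2}\le1 .
\]
For $\zeta\ge1/2$ we have $D\le(1+(1-\zeta)^2)/4\le5/16$, so $JD\le15/16$. Equality $JD=1$ holds at $\zeta=0$, which is the value of $\alpha$ in the first example of Theorem \ref{T2}.

\medskip
\emph{2) The pair $(2,\,13/4)$.} Here $H_0=13/8$. With $a=\max\{\alpha,1/2\}$, take
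\[
v_A=v_R=\frac{13}8,\qquad v_C=\frac5{8a},\qquad v_0=\frac58+\frac5{12a},\qquad\omega_B=\frac58,\qquad\omega_F=\frac5{24}.
\]
These lie in the required ranges, and (\ref{w1}) holds because $\alpha\le a$. We have $0<\lambda/f=9v_C/(10v_C-4)\le5/2$ and
\[
J=\frac{16(13a+5)}{13(25-16a)}\in\Big[\frac{184}{221},\frac{32}{13}\Big],\qquad D=\frac{48a(4-3\alpha)}{25(2+3a)}.
\]
For $\alpha\le1/2$, $JD\le\frac{184}{221}\cdot\frac{192}{175}<1$. For $\alpha\ge1/2$,
\[
JD=\frac{768}{325}\cdot\frac{13\alpha+5}{2+3\alpha}\cdot\frac{\alpha(4-3\alpha)}{25-16\alpha}\le\frac{768}{325}\cdot\frac{18}5\cdot\frac{15}{128}=\frac{324}{325}.
\]
The middle factor is increasing in $\alpha$. The bound on the last factor is equivalent to $384\alpha^2-752\alpha+375\ge0$, which holds because the discriminant is negative.

\medskip
\emph{3) The pair $(9/4,\,27/8)$.} Here $H_0=3/2$. With $a=\max\{\alpha,7/12\}$, take
\[
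v_A=v_R=\frac32,\qquad v_C=\frac7{8a},\qquad v_0=\frac12+\frac7{12a},\qquad\omega_B=\frac12,\qquad\omega_F=\frac7{24}.
\]
Again the weights lie in the required ranges and satisfy (\ref{w1}). We have $0<\lambda/f=2v_C/(2v_C-1)\le7/3$ and
\[
J=\frac{12a+7}{21-12a}\in\Big[1,\frac{19}9\Big],\qquad D=\frac{6a(19-12\alpha)}{7(7+6a)}.
\]
For $\alpha\le7/12$, $JD\le19/21$. For $\alpha\ge7/12$,
\[
JD=\frac67\cdot\frac{12\alpha+7}{7+6\alpha}\cdot\frac{\alpha(19-12\alpha)}{21-12\alpha}\le\frac67\cdot\frac{19}{13}\cdot\frac79=\frac{38}{39}.
\]
The middle factor is increasing, and the bound on the last factor is equivalent to $(1-\alpha)(147-108\alpha)\ge0$.

\medskip
\emph{4) Inequality (\ref{w2}).} For $\alpha\ge1/2$, (\ref{w1}) gives $\ell+1+\beta\le W-\frac12\le\frac{10}{11}W$. For $\alpha\le1/2$, the weights are constant in all three cases, so $\ell+1+\beta$ is affine in $\alpha$ and it suffices to check $\alpha=0$. There it equals $2+\omega_B+\omega_F$, which is $2+\frac{\sqrt3}2$, $2+\frac56$ and $2+\frac{19}{24}$ respectively. All three values are below $2.867$, whereas $\frac{10}{11}W\ge\frac{10}{11}(2+\frac2{\sqrt3})>2.867$.

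\end{document}
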